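# The Hellinger Risk of SNP Density Estimates under Misspecification and Heavy Tails

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The SNP density estimator maximizes the likelihood over squares of truncated Hermite series. For iid data from an arbitrary density, we show that a global maximizer of the likelihood over the squares of a $d$-dimensional linear space has squared Hellinger risk at most $C\{\alpha\log(8/\alpha)+d/n\}$. Here $\alpha$ is the squared Hellinger distance from the truth to the model and $C$ is an absolute constant. The logarithm cannot be removed, even for the univariate SNP estimator, but it disappears when the truth is compared with smooth densities.

In consequence, the SNP estimator attains the exact minimax rate over densities on $\mathbb R^p$ that have a Sobolev square root and a bounded moment of any given positive order. This requires a suitable truncation point and scale, and weight at most $1/n$ on the Gaussian lower bound. A hold-out rule finds the truncation point and scale from the data. On the line, a version of the first bound holds when location, scale and truncation point are chosen from the data in any manner.

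Keywords: Seminonparametric, SNP, sieve maximum likelihood, Hellinger distance, misspecification, minimax rates, cross-validation.

JEL Classification: C13, C14.

## 1 Introduction and Summary

The SNP estimator of Gallant and Nychka (1987) represents a density as a squared polynomial times a normal density. It is used mostly on data that are far from normal, notably as the auxiliary model in efficient method of moments (EMM) estimation. Its accuracy on heavy tailed data is therefore a central question, and the available rates do not settle it.

Fenton and Gallant (1996) obtained $L_1$ rates under tail restrictions, and Kim (2007) obtained uniform rates on a compact support. Coppejans and Gallant (2002), hereafter CG, obtained the squared Hellinger rate $n^{-k(1-\delta)/(k+1)}$, $\delta>0$, for univariate densities with $k$ derivatives. Their Assumption 1 forces the density to lie below a polynomial times $e^{-x^2/2}$. It excludes both the stochastic volatility density and the auction density that motivate their study.

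The obstacle is a general one. Bounds for sieve maximum likelihood measure approximation error by a Kullback–Leibler or related divergence, or restrict likelihood ratios (Wong and Shen, 1995; Birgé and Massart, 1998; Barron, Birgé, and Massart, 1999; Kaji, 2026). Usually this is unavoidable, because a few remote observations can ruin a likelihood fit. The Kullback–Leibler divergence from a density with infinite variance to any SNP density is infinite.

Estimators based on robust tests were devised to overcome this problem (Birgé, 2006; Baraud, Birgé, and Sart, 2017). Maximum likelihood shares their robustness on convex models (Baraud and Birgé, 2018), but the SNP class is not convex.

We show that the SNP estimator needs no such repair. Throughout, the data are iid and the likelihood is maximized globally. There are three main results.

1. For every true density, maximum likelihood over the squares of a $d$-dimensional linear space has squared Hellinger risk at most $C\{\alpha\log(8/\alpha)+d/n\}$, where $\alpha$ is the squared Hellinger approximation error (Theorem 1).
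2. The order $\alpha\log(1/\alpha)$ is attained by the univariate SNP estimator along a sequence of densities and truncation points (Theorem 2).
3. Suppose that the square root of a density on $\mathbb R^p$ has $s$ derivatives in $L_2$ and that the density has a moment of order $m$, for any $s,m>0$. With suitable truncation point and scale, and a Gaussian lower bound of weight at most $1/n$, the SNP estimator attains the minimax rate $n^{-1/(1+\gamma)}$, $\gamma=p/(2s)+p/m$, with no logarithmic factor (Theorems 3 and 4). A hold-out rule attains it without knowledge of $s$ or $m$ (Theorem 5).

Two ideas drive the proofs. First, we compare the fit with a random perturbation of the best approximation, in directions built from the fit itself. This caps what the fit can gain at any one observation. Second, a Hermite series whose *absolute value* is close to that of a smooth series is itself smooth. This makes the cap a constant.

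Several recent papers treat related models. Compton, Lugosi, Mourtada, Qian, and Zhivotovskiy (2026) obtain the rate $d/n$ for mixtures of $d$ arbitrary densities, which form a convex class. Yang, Xiao, and Zhu (2026) obtain it for correctly specified squared models generated by certain quantum measurements. Tsuchida, Liu, Ong, and Sejdinovic (2025) give asymptotic Kullback–Leibler bounds for squared families under regularity conditions on the target. These results do not give a Hellinger bound for a nonconvex squared model under arbitrary misspecification.

Section 2 defines the estimator. Section 3 develops the properties of Hermite series that we need. Section 4 proves the general bound and its sharpness, and Section 5 derives the minimax rate. Section 6 treats cross-validation, Section 7 treats fitted location and scale, and Section 8 concludes.

## 2 The Estimator and Two Test Cases

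Let $x_1,\dots,x_n$ be a random sample from a density $f_o$. Write $\|\cdot\|$ for the $L_2$ norm and $h(f,f')=\|\sqrt f-\sqrt{f'}\|$, so that $h^2\le2$. The letters $c$ and $C$ denote positive constants that may change from line to line.

The Hermite functions on the line are $e_i(x)=(\sqrt{2\pi}\,i!)^{-1/2}He_i(x)e^{-x^2/4}$, where $He_i$ is the monic Hermite polynomial. On $\mathbb R^p$ we use their tensor products, indexed by multi-indices $i$. Let $V_K$ be the span of those with total degree $|i|\le K$. Its dimension is $d=\binom{K+p}{p}$. With $\phi=e_0^2$ the standard normal density and $0\le\epsilon_o<1$, the SNP class is

$$\mathcal F_K=\{g^2+\epsilon_o\phi:\ g\in V_K,\ \|g\|^2=1-\epsilon_o\}.$$

Let $\mathcal F_{K,\mu,\sigma}$ be the class obtained by moving to location $\mu$ and scale $\sigma$. The estimators $\hat f_K$ and $\hat f_{K,\mu,\sigma}$ are measurable maximizers of $\sum_i\log f(x_i)$ over these classes. As in the theory of CG, location and scale are held fixed in this maximization. Section 7 relaxes this.

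Our first result does not use the Hermite structure. Let $u_1,\dots,u_d$ be orthonormal functions on a $\sigma$-finite measure space, with values in a Euclidean space. Let $b\ge0$ have integral $\epsilon_o<1$. A *squared linear model* is a class

$$\mathcal F=\{f_\theta=|g_\theta|^2+b:\ \theta\in\mathbb R^d,\ |\theta|^2=1-\epsilon_o\},\qquad g_\theta=\sum_j\theta_ju_j,$$

in which $b+\sum_j|u_j|^2>0$ everywhere. This last requirement only says that there is no point at which the whole model vanishes. By Fubini's theorem, it implies that $f_\theta>0$ almost everywhere for a dense set of $\theta$ on the sphere.

For $s,m,L>0$, let $\mathcal S(s,m,L)$ consist of the densities $G^2$ on $\mathbb R^p$ for which $G$ is real and

$$\int|x|^mG^2(x)\,dx+\int|\omega|^{2s}|\widehat G(\omega)|^2\,d\omega\le L,$$

where $\widehat G$ is the Fourier transform. The smoothness condition of CG corresponds to $p=1$, $s=k$, $m=2k$.

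Two examples indicate the scope of these classes. The first is the stochastic volatility density $f(x)=E[\phi(x/S)/S]$ with $S$ lognormal. Each ratio $f^{(j)}/f$ is a conditional expectation of $\pm S^{-j}He_j(x/S)$, so it has all moments under $f$. The derivatives of $\sqrt f$ are $\sqrt f$ times polynomials in these ratios. Hence every $s$ and $m$ is admissible, and Theorem 5 gives risk $O(n^{-1+\delta})$ for every $\delta>0$.

The second is Student's density with $\nu$ degrees of freedom. It admits every $s$ and every $m<\nu$, and the risk is $O(n^{-\nu/(\nu+1)+\delta})$. Neither example satisfies Assumption 1 of CG.

## 3 Hermite Expansions

We begin with standard facts. The symbol $\nabla^kg$ denotes the array of partial derivatives of order $k$.

**LEMMA 1**

(a) $(-\Delta+|x|^2/4)e_i=(|i|+p/2)e_i$.

(b) If $p=1$, then $|e_i|\le1$, and every $g\in V_K$ satisfies $\|xg\|\le2\sqrt{K+1}\,\|g\|$ and $\|g'\|\le\sqrt{K+1}\,\|g\|$.

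(c) For $g=\sum\theta_ie_i$ and an integer $k\ge1$, the quantities $\{\sum(1+|i|)^k\theta_i^2\}^{1/2}$ and $\|g\|+\||x|^kg\|+\|\nabla^kg\|$ agree up to factors that depend only on $p$ and $k$.

**Proof** Parts (a) and (b) follow from the differential equation, the uniform bound and the recurrences in Abramowitz and Stegun (1972, Chapter 22). The recurrences read $xe_i=\sqrt{i+1}\,e_{i+1}+\sqrt i\,e_{i-1}$ and $2e_i'=\sqrt i\,e_{i-1}-\sqrt{i+1}\,e_{i+1}$. Part (c) is the equivalence of norms on the Shubin–Sobolev spaces; see Shubin (2001, Section 25) and Boggiatto, Cordero, and Gröchenig (2004). □

For $K\ge1$ and $g=\sum\theta_ie_i\in V_K$, define the roughness

$$|g|_k=\Big\{\sum_i\Big(\frac{1+|i|}{K}\Big)^k\theta_i^2\Big\}^{1/2}.$$

Note that $K^{-k/2}\|g\|\le|g|_k$ and $|g|_{k+1}\le\sqrt2\,|g|_k$.

The Hellinger distance sees only $|g|$, and it sees almost nothing in the far tails. The next lemma nevertheless turns Hellinger proximity to a smooth series into a bound that holds at every point.

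**LEMMA 2** Let $k>p/2$ be even. There are $K_0$ and $C$, depending only on $p$ and $k$, with the following property. For each $K\ge K_0$ there are $v_1,\dots,v_J\in V_K$, with $\|v_j\|\le1$ and $J\le Cd$, such that for any $g,g_*\in V_K$ one can find $w_1,w_2\in V_K$ and numbers $c_j$ satisfying

$$g^2\le2g_*^2+w_1^2+w_2^2+\sum_jc_j^2v_j^2\quad\text{on }\mathbb R^p,$$

$$\|w_1\|^2+\|w_2\|^2+\sum_jc_j^2\le C\big(\||g|-|g_*|\|^2+|g_*|_k^2\big).$$

**Proof** Put $a=\||g|-|g_*|\|$. We first show that

$$|g|_k\le C(a+|g_*|_k).\tag{1}$$

Let $Q$ be a cube of side $\ell$, and let $E\subset Q$ have at least half its volume. For smooth $u$,

$$\ell^{p/2}\sup_Q|u|+\ell^k\|\nabla^ku\|_Q\le C\big(\|u\|_E+\ell^{k+1}\|\nabla^{k+1}u\|_Q\big),\tag{2}$$

where subscripts give the domain of integration. To see this, scale to $\ell=1$. By the Bramble–Hilbert lemma and Sobolev's inequality (Brenner and Scott, 2008, Chapter 4), some polynomial $\pi$ of degree at most $k$ satisfies

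$$\sup_Q|u-\pi|+\|\nabla^k(u-\pi)\|_Q\le C\|\nabla^{k+1}u\|_Q.$$

Any norm of $\pi$ is at most $C\|\pi\|_E$, uniformly in $E$. This follows by compactness, because a nonzero polynomial vanishes only on a null set. The two bounds give (2).

Tile $\mathbb R^p$ by cubes of side $\ell=\kappa/\sqrt K$, with $\kappa\le1$ to be chosen. On each cube, one of the functions $u=g\pm g_*$ satisfies $|u|=||g|-|g_*||$ on at least half the volume. Put

$$a_Q=\||g|-|g_*|\|_Q+\ell^{k+1}\big(\|\nabla^{k+1}g\|_Q+\|\nabla^{k+1}g_*\|_Q\big).$$

Then (2) gives

$$\sup_Q||g|-|g_*||\le C\ell^{-p/2}a_Q,\qquad\|\nabla^kg\|_Q\le\|\nabla^kg_*\|_Q+C\ell^{-k}a_Q.\tag{3}$$

By Lemma 1(c), $(\sum_Qa_Q^2)^{1/2}\le a+C\kappa^{k+1}(|g|_k+|g_*|_k)$. Summing over cubes therefore gives

$$K^{-k/2}\|\nabla^kg\|\le C\big(|g_*|_k+\kappa^{-k}a+\kappa|g|_k\big).$$

The same bound holds for $K^{-k/2}\||x|^kg\|$, because splitting the integral at $|x|=\sqrt K/\kappa$ gives

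$$\||x|^kg\|\le\||x|^kg_*\|+(\sqrt K/\kappa)^ka+(\kappa/\sqrt K)\,\||x|^{k+1}g\|.$$

It also holds for $K^{-k/2}\|g\|$, since $\|g\|\le\|g_*\|+a$. By Lemma 1(c) it holds for $|g|_k$ itself, with $C$ independent of $\kappa$. Fix $\kappa$ so that $C\kappa\le1/2$. This proves (1), and shows that $\sum_Qa_Q^2\le C(a^2+|g_*|_k^2)$.

Next we construct the $v_j$. Put $\lambda=c_0\sqrt K$ with $c_0\le1$ small, and take $K_0$ so large that $\lambda\ge1$ and $K\ge2k+p$. On the line, fix a smooth, compactly supported $w_0$ of norm one with $w_0\ge1/2$ on $[-1,1]$. For $|x_0|\le\lambda$ let $w(x)=\sqrt\lambda\,w_0(\lambda(x-x_0))$. Then $\|w'\|^2+\|xw\|^2/4\le C\lambda^2$.

Let $v$ be the projection of $w$ on the univariate space $V_{\lfloor K/p\rfloor}$. Lemma 1(a) gives $\|w-v\|\le C\lambda/\sqrt K$ and $\|(w-v)'\|\le C\lambda$. Thus

$$\sup|w-v|^2\le\|w-v\|\,\|(w-v)'\|\le Cc_0\lambda\le\lambda/16$$

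for small $c_0$. It follows that $v\ge\sqrt\lambda/4$ when $|x-x_0|\le1/\lambda$.

Since $\ell\le1/\lambda$, tensor products of such functions provide, for each cube $Q$ that meets $\{|x|\le\lambda\}$, an element $v_Q\in V_K$ with $\|v_Q\|\le1$ and $v_Q^2\ge c\ell^{-p}$ on $Q$. There are at most $CK^p\le Cd$ such cubes. By (3), $g^2\le2g_*^2+c_Q^2v_Q^2$ on $Q$, with $c_Q=Ca_Q$.

It remains to cover $|x|>\lambda$. Let $\bar g$ be the projection of $g$ on $V_{K-k}$, and put

$$w_1=\sqrt2\,(g-\bar g),\qquad w_2=\sqrt2\,(|x|/\lambda)^k\,\bar g.$$

Both lie in $V_K$ because $k$ is even, and $g^2\le w_1^2+w_2^2$ when $|x|>\lambda$. Both have norm at most $C|g|_k$, so (1) completes the proof. □

## 4 A Bound on Hellinger Distance

We need four lemmas. The first shows that a small random perturbation costs only a second order amount of log likelihood, while placing a floor under it.

**LEMMA 3** Let $w\in\mathbb C$ and $y=|w|^2$. If $U$ is uniform on $[0,2\pi]$ and $Z$ is standard normal, then

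$$E\log|1+2w\cos U|^2\ge\max\{\log y,\ -\min(2,8y)\},$$

$$E\log|1+wZ|^2\ge\max\{\log y-2,\ -\min(2,4y)\}.$$

**Proof** Assume $w\ne0$, and solve $\zeta+\zeta^{-1}=1/w$ with $|\zeta|\ge1$. Then

$$|1+2w\cos U|=|w|\,|e^{iU}+\zeta|\,|e^{iU}+\zeta^{-1}|.$$

By Jensen's formula, the first expectation equals $\log|w\zeta|^2\ge\log y$. Also $w\zeta=(1+\zeta^{-2})^{-1}$. Hence $|w\zeta|\ge1/2$, which gives $|\zeta|^{-2}\le\min(1,4y)$, and $\log|w\zeta|^2\ge-2|\zeta|^{-2}$. This proves the first inequality.

For the second, write $Z=R\cos U$ with $R^2$ an independent $\chi_2^2$ variable. Condition on $R$, and use $ER^2=2$ and $E\log(R^2/4)>-2$. □

The second lemma is a volume comparison. Related comparisons are used by Compton et al. (2026) to bound covering numbers.

**LEMMA 4** Let $\Gamma_\theta(x)$ be vector valued and linear in $\theta\in\mathbb R^d$. Let $\ell_\theta(x)=\Phi(|\Gamma_\theta(x)|,x)$, where $\Phi\ge0$ is continuous and nondecreasing in its first argument. Let $\mathcal C$ be a symmetric convex body, and suppose that $Ee^{\ell_\theta(x_1)}\le1+a$ for all $\theta\in2\mathcal C$. Then, with probability at least $1-e^{-t}$,

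$$\sup_{\theta\in\mathcal C}\sum_i\ell_\theta(x_i)\le2(d+na+t).$$

**Proof** Write $\Lambda(\theta)$ for the sum. At each point, one of $|\Gamma_{\theta\pm\eta}|$ is at least $|\Gamma_\theta|$. Hence $\Lambda(\theta+\eta)+\Lambda(\theta-\eta)\ge\Lambda(\theta)$. Average over $\eta\in\mathcal C$ and apply Jensen's inequality. For all $\theta\in\mathcal C$ this gives

$$e^{\Lambda(\theta)/2}\le\frac1{\operatorname{vol}\mathcal C}\int_{2\mathcal C}e^{\Lambda(\eta)}\,d\eta.$$

The right side has expectation at most $2^de^{na}$. Apply Markov's inequality. □

The third lemma combines the random test argument of Dudley (1978) with a bound of Warren (1968), in the form given by Pollack and Roy (1993). That bound states that $J\ge d$ real polynomials of degree at most two in $d$ variables take at most $(CJ/d)^d$ sign vectors in $\{-1,0,1\}^J$. Let $T_a$ denote clipping to $[-a,a]$, applied to each coordinate, and let $T=T_1$.

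**LEMMA 5** Let $y:\mathbb R^d\to\mathbb R^n$ have polynomial coordinates of degree at most two. Let $v\ge1$ and $0<u\le2$. Any $u\sqrt v$-separated subset of $\{Ty(\theta):|Ty(\theta)|^2\le v\}$ has at most $(C/u)^{4d}$ elements, where $C$ is absolute.

**Proof** Put $q=1/(4v)$. Let the $\eta_i$ be independent, equal to $1$ or $-1$ with probability $q/2$ each, and zero otherwise. Let $U$ be independent of them and uniform on $[-3,3]$. A *test* is the sign of the polynomial $\sum_i\eta_iy_i(\theta)-U$.

Take $y=y(\theta)$ and $y'=y(\theta')$ that give two points of the separated set. Put

$$\Delta=Ty-Ty',\qquad W=T_3\Big(\sum\eta_iy_i\Big)-T_3\Big(\sum\eta_iy_i'\Big).$$

The test distinguishes $\theta$ from $\theta'$ with probability $E|W|/6\ge EW^2/36$.

The set $O=\{i:\max(|y_i|,|y_i'|)>1\}$ has at most $2v$ elements. Let $S$ and $S'$ be the two sums restricted to $i\notin O$, and let $D=S-S'$. Put

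$$a_0=q\sum_{i\notin O}\Delta_i^2=ED^2,\qquad a_1=q\sum_{i\in O}\Delta_i^2.$$

Then $a_0+a_1\ge u^2/4$ and $ES^2,ES'^2\le1/4$. Expanding the fourth moment gives $ED^2S^2\le a_0+3a_0/4\le2a_0$, and likewise for $S'$.

Let $A_0$ be the event that $\eta$ vanishes on $O$. It has probability at least $1/2$, so

$$E[W^2;A_0]\ge\tfrac12E\big[D^2\{1-(S^2+S'^2)/9\}\big]\ge a_0/4.$$

For $i\in O$, let $A_i$ be the event that $i$ is the only index in $O$ with $\eta_i\ne0$. Its probability lies in $[q/2,q]$. On $A_i$ we have $|W|+|D|\ge|\Delta_i|1\{|S|\le2\}$, whence $E[W^2\mid A_i]\ge\Delta_i^2/4-a_0$. Summing gives

$$E\Big[W^2;\bigcup_{i\in O}A_i\Big]\ge a_1/8-a_0/2.$$

Adding three times the previous display yields $3EW^2\ge(a_0+a_1)/8$. A test therefore distinguishes the pair with probability at least $u^2/4000$.

If the separated set has $N$ points, a union bound shows that some collection of $J=d+\lceil8000u^{-2}\log N\rceil$ tests distinguishes all pairs. Thus $z=N^{1/d}$ satisfies $z\le CJ/d\le Cu^{-2}\sqrt z$, which is the claim. □

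We shall use the usual peeling device in the following form. Suppose that, for all $\delta,t>0$,

$$\sup\{Y(\theta):\rho(\theta)\le\delta\}\le an\delta+A+C_0t$$

with probability at least $1-e^{-t}$. Apply this with $\delta=2^j/n$ and $t+j$ for $j\ge1$, and use $C_0j\le a2^{j-1}+C$. It follows that, with probability at least $1-e^{-t}$,

$$Y(\theta)\le3an\rho(\theta)+A+C_0t+C\quad\text{for all }\theta,\tag{4}$$

where $C$ depends only on $a$ and $C_0$.

For $B\ge e^2$, let $\psi_B(r)$ be $\log r$ clipped to $[-\log B,\log B]$. Bounded substitutes for the logarithm are also the basis of Baraud, Birgé, and Sart (2017), and part (a) below is the analog of their moment bounds.

**LEMMA 6** Let $f_*$ be a density that is positive almost everywhere, with $h^2(f_o,f_*)\le\varepsilon$. For a density $f$, write $r=f/f_*$ and $H=h(f,f_*)$. The following hold with $C$ depending only on $B$.

(a) $E\psi_B(r(x_1))\le-H^2/2+C\varepsilon$ and $E\psi_B^2(r(x_1))\le C(H^2+\varepsilon)$.

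(b) If $\mathcal F$ is a squared linear model, then with probability at least $1-e^{-t}$,

$$\sum_i\psi_B(r(x_i))\le-nH^2/4+C(n\varepsilon+d+t)\quad\text{for all }f\in\mathcal F.$$

**Proof** Write $\psi=\psi_B(r)$. We have $\psi\le2(\sqrt r-1)$ and $|\psi|\le C\min(1,|\sqrt r-1|)$. With $D=\sqrt{f_o}-\sqrt{f_*}$,

$$\int\psi f_o=\int\psi f_*+2\int\psi\sqrt{f_*}\,D+\int\psi D^2\le-H^2+CH\sqrt\varepsilon+C\varepsilon.$$

Moreover, any function with $|\chi|\le1$ satisfies

$$\int\chi^2f_o\le2\int\chi^2f_*+2\varepsilon.\tag{5}$$

These inequalities prove (a).

For (b) we use symmetrization, contraction, Dudley's entropy integral and Bousquet's inequality (Boucheron, Lugosi, and Massart, 2013, Chapters 11–13). Put $\chi_\theta=T\{(f_\theta/f_*-1)/B\}$. Then $\psi$ is a $B^2$-Lipschitz function of $\chi_\theta$ that vanishes at zero. Also $|\chi_\theta|\le3|\sqrt r-1|$, so (5) gives $E\chi_\theta^2\le C(H^2+\varepsilon)$.

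Take suprema over $H^2\le\delta$. With independent random signs $\sigma_i$, put

$$\mathcal R=E\sup\Big|\sum_i\sigma_i\chi_\theta(x_i)\Big|,\qquad v=1+\sup\sum_i\chi_\theta^2(x_i).$$

Symmetrization and contraction give $Ev\le1+Cn(\delta+\varepsilon)+C\mathcal R$. Lemma 5 and the entropy integral, applied conditionally on the sample, give $\mathcal R\le CE\sqrt{dv}$. Hence $\mathcal R\le C\sqrt{dn(\delta+\varepsilon)}+Cd$.

By symmetrization, contraction and Bousquet's inequality, with probability at least $1-e^{-t}$,

$$\sup\sum_i\{\psi(x_i)-E\psi\}\le C\sqrt{n(\delta+\varepsilon)(d+t)}+C(d+t)\le n\delta/12+C(n\varepsilon+d+t).$$

Apply (4) and then (a). □

We can now state the general bound. The function $\alpha\log(8/\alpha)$ is taken to be zero at zero. It is increasing and concave on $[0,2]$.

**THEOREM 1** Let $\mathcal F$ be a squared linear model with $d$ coefficients, let $f_o$ be any density, and let $\alpha=\min_{f\in\mathcal F}h^2(f_o,f)$. There is an absolute constant $C$ such that the maximum likelihood estimator satisfies

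$$Eh^2(f_o,\hat f)\le C\Big\{\alpha\log\frac8\alpha+\frac dn\Big\}.$$

Moreover, for each $t>0$ and $\Delta\ge0$, with probability at least $1-3e^{-t}$, every $f\in\mathcal F$ whose log likelihood is within $\Delta$ of the maximum satisfies

$$h^2(f_o,f)\le C\Big\{\alpha\log\frac8\alpha+\frac{d+\Delta+(1+t)\log(2n)}n\Big\}.$$

**Proof** Fix $\varepsilon\in(\alpha,3]$ and put $\tau=\varepsilon/16$. Choose $f_*=f_{\theta_*}\in\mathcal F$, positive almost everywhere, with $h^2(f_o,f_*)\le\varepsilon$. Let $f=f_\theta$ be within $\Delta$ of the maximum, and define $r$ and $H$ as in Lemma 6.

We first compare $f$ with perturbations of $f_*$ in the direction of $f$. For real $\xi$ let

$$N_\xi=\frac{|\theta_*+\xi\theta|^2}{1-\epsilon_o}.$$

For $|\xi|<1$, the density $f^\xi=|g_{\theta_*}+\xi g_\theta|^2/N_\xi+b$ belongs to $\mathcal F$. At each $x$, the expression $|g_{\theta_*}+\xi g_\theta|^2+N_\xi b$ is a nonnegative quadratic in $\xi$, with constant term $f_*$ and leading coefficient $f$. Therefore

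$$N_\xi f^\xi=f_*\,|1+\xi z|^2$$

for a complex number $z=z(x)$ with $|z|^2=r$.

Take $\xi=2\sqrt\tau\cos U$, so that $|\xi|<1$ and $E_U\log N_\xi\le E_UN_\xi-1=2\tau$. Average the inequality $\sum\log f(x_i)\ge\sum\log f^\xi(x_i)-\Delta$ over $U$. Lemma 3 gives

$$-\Delta-2n\tau\le\sum_iF(r(x_i)),\qquad F(r)=\min\Big\{\log\frac1\tau,\ \log r+\min(2,8\tau r)\Big\}.\tag{6}$$

No observation contributes more than $\log(1/\tau)$ to this sum, however remote it is.

Next we decompose $F$. Put $M=2^{10}$, $B=64M$, $w^2=\max(f_o,f_*)$, and

$$\ell_\theta=\log_+\frac{|g_\theta|^2}{Mw^2}.$$

We claim that

$$F(r)\le\psi_B(r)+\ell_\theta+8B\tau+1\{f_o>4f_*\}\log(1/\tau).\tag{7}$$

If $r\le B$, then $F(r)\le\psi_B(r)+8B\tau$. If $r>B$ and $f_o>4f_*$, use $F\le\log(1/\tau)$. In the remaining case $\psi_B(r)=\log B$ and $w^2\le4f_*$. Because $b\le f_*\le w^2$, we have $f\le2Me^{\ell_\theta}w^2$. Hence $r\le8Me^{\ell_\theta}$, and $F(r)\le\log r+2\le\log B+\ell_\theta$. This proves (7).

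To control $\ell_\theta$, consider the symmetric convex body

$$\mathcal C=\{\theta\in\mathbb R^d:\ |\theta|\le1,\ \|(|g_\theta|-w)_+\|^2\le\delta\}.$$

It contains every model parameter with $H^2\le\delta$, since $|g_\theta|-w\le\sqrt{f_\theta}-\sqrt{f_*}$. For $\theta\in2\mathcal C$,

$$Ee^{\ell_\theta}-1\le\frac1M\int_{|g_\theta|^2>Mw^2}|g_\theta|^2\le\frac4M\|(|g_\theta|-2w)_+\|^2\le\frac{16\delta}M.$$

Lemma 4 and (4) show that, with probability at least $1-e^{-t}$,

$$\sum_i\ell_\theta(x_i)\le nH^2/8+C(d+t)\quad\text{throughout }\mathcal F.$$

Let $N$ count the observations at which $f_o>4f_*$. Combine the last display with (6), (7), Lemma 6(b) and $h^2(f_o,f)\le2\varepsilon+2H^2$. With probability at least $1-2e^{-t}$,

$$nh^2(f_o,f)\le C\{n\varepsilon+d+t+\Delta+N\log(16/\varepsilon)\}.$$

Where $f_o>4f_*$ we have $f_o\le4(\sqrt{f_o}-\sqrt{f_*})^2$. Thus $N$ is binomial with mean at most $4n\varepsilon$. Integrating over $t$ and letting $\varepsilon\downarrow\alpha$ proves the first assertion. For the second, take $\varepsilon=\alpha+1/n$ and use $P(N>8n\varepsilon+t)\le e^{-t}$. □

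By the Borel–Cantelli lemma, the SNP estimator is strongly Hellinger consistent for every density on $\mathbb R^p$ whenever $K\to\infty$, $K^p/n\to0$ and $\epsilon_o\to0$.

In the setting of Proposition 1 of CG, where $\epsilon_o$ is fixed, their Lemma 2 gives $\alpha=o(K^{-k})$. Taking $K$ of order $(n\log n)^{1/(k+1)}$ then gives risk $O\{n^{-k/(k+1)}(\log n)^{1/(k+1)}\}$ without their Assumption 1.

The logarithm in Theorem 1 is a property of the estimator. Two polynomials can have nearly the same square where the density has its mass and yet behave very differently far away. A few outliers can then decide between them.

**THEOREM 2** Let $p=1$ and $\epsilon_o=0$. There is a constant $c>0$ such that, for every large odd $K$, some density $f_o$ has $0<\alpha\le e^{-cK}$ and

$$\liminf_{n\to\infty}h^2(f_o,\hat f_K)\ge c\,\alpha\log(8/\alpha)\quad\text{almost surely.}$$

**Proof** In this proof put $t=\sqrt{K/3}$ and

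$$a(x)=(1+x/t)^Ke^{-x^2/4},\qquad\bar a(x)=a(-x),\qquad g_\pm=a\pm\bar a,\qquad A(x)=a(|x|).$$

Both $g_\pm$ lie in $V_K$. The function $g_+$ is even and positive, and $g_-$ is odd.

On $[0,\infty)$, $\log a$ is concave and $a(0)=1$. The maximum is $a(2t)=(3e^{-1/3})^K$, and $a(5t)<1$. On $[0,t]$ we have $0\le\bar a\le e^{-3tx}$. On $(t,\infty)$, $\log|\bar a|$ has second derivative at most $-1/2$, and $|\bar a|$ has maximum $(2e^{-3/4})^K$ at $3t$. Since $2e^{-3/4}<1$,

$$\|g_+-A\|^2=\|g_--A\operatorname{sgn}x\|^2=2\int_0^\infty\bar a^2\le C/t.\tag{8}$$

Everywhere $|g_\pm|\le2A$. On $|x|\le6t$, direct calculation gives $g_+\ge A/2$ and $|A'|+|g_\pm'|\le CtA$.

We also have

$$\int_{A\le\lambda}A^2\le C\lambda^4/t\quad\text{for }\lambda\ge1.\tag{9}$$

Indeed, if $\lambda\le t$, the two nonnegative solutions of $a=\lambda$ lie in $[0,5t]$. By concavity, $|(\log a)'|\ge ct$ on the part of $[0,\infty)$ outside them, so the integral is at most $C\lambda^2/t$. If $\lambda>t$, the integral is at most $C/t+10t\lambda^2$.

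We claim that there is a $c_0\in(0,1]$ such that

$$g\in V_K,\quad\||g|-g_+\|^2\le c_0/t\quad\Longrightarrow\quad\langle g,e_K\rangle^2\le C/t.\tag{10}$$

Suppose that such a $g$ vanishes somewhere in the interval $\{A\ge1\}$. Choose a zero $x_0$ for which $\lambda=A(x_0)$ is largest. Then $g$ has constant sign on each of the at most two components of $\{A>\lambda\}$. By (8) and (9), some $\tilde g\in\{\pm g_+,\pm g_-\}$ satisfies $\|g-\tilde g\|^2\le C\lambda^4/t$. Lemma 1(b) gives $\|(g-\tilde g)'\|^2\le Ct\lambda^4$.

If $c_1$ is a small constant and $|x-x_0|\le c_1/(t\lambda^2)$, it follows that $g_+(x)\ge\lambda/4$ and

$$|g(x)|\le C\lambda^2(t|x-x_0|)^{1/2}+Ct\lambda|x-x_0|\le\lambda/8.$$

Thus $\||g|-g_+\|^2\ge c_1/(32t)$, which is a contradiction if $c_0<c_1/32$. So $g$ has one sign on $\{A\ge1\}$, and (9) gives $\min_\pm\|g\pm g_+\|^2\le C/t$. Since $g_+$ is even and $e_K$ is odd, (10) follows.

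In contrast, comparing leading coefficients gives

$$\langle g_-,e_K\rangle^2=4t^{-2K}\sqrt{2\pi}\,K!\ge(3/e)^K.\tag{11}$$

Let $f_\pm=g_\pm^2/\|g_\pm\|^2$ and $\eta=1/(t\|g_+\|^2)$. Then $cK\le\log(1/\eta)\le CK$ and $\|g_-\|/\|g_+\|\to1$. For $x>0$ put $\rho=\bar a/a$, which satisfies $-1<\rho\le e^{-3tx}$ and is negative beyond $t$. The inequality $\log y\le y-1$ gives

$$\begin{aligned}\|g_+\|^2\int f_+\log\frac{f_+}{f_-}&\le2\int_0^\infty a^2\Big\{2(1+\rho)^2\log\frac{1+\rho}{1-\rho}-4\rho\Big\}\\&\le C\int_0^\infty\bar a^2\Big\{1+\log_+\frac1{1-\rho}\Big\}\le\frac Ct.\end{aligned}$$

Hence $\int f_+\log(f_+/f_-)\le C\eta$.

Let $\mathcal N=\{f\in\mathcal F_K:h^2(f,f_+)\le c_0\eta\}$. As $x\to\infty$, $g(x)/e_K(x)\to\langle g,e_K\rangle$ uniformly over bounded subsets of $V_K$. By (10) and (11), for large $K$ there is a $z$ such that $f_-\ge(3/e)^Kf$ on $[z,z+1]$ for all $f\in\mathcal N$. Define

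$$f_o=(1-\varepsilon)f_++\varepsilon1_{[z,z+1]},\qquad\varepsilon=D\eta/K,$$

where $D$ is a large constant. For every $f\in\mathcal N$,

$$\int f_o\log f_--\int f_o\log f\ge-C\eta+\varepsilon K\log(3/e)\ge\eta.$$

The set $\mathcal N$ is compact, and $\log f$ is bounded above and upper semicontinuous in the coefficients. By Wald's argument (van der Vaart, 1998, Section 5.2.1), almost surely $\hat f_K\notin\mathcal N$ for all large $n$.

Since $h^2(f_o,f_+)\le2\varepsilon$, the limit inferior in the theorem is at least $c_0\eta/4$ when $K$ is large. Finally, $f_o\notin\mathcal F_K$, so $0<\alpha\le2\varepsilon$ and $\alpha\log(8/\alpha)\le C\varepsilon K=CD\eta$. □

## 5 The Minimax Rate

The example in Theorem 2 uses a series that is rough relative to its truncation point. When roughness is charged to the approximation error, the logarithm disappears. Define

$$\beta_K(f_o)=\min\big\{h^2(f_o,g^2)+|g|_k^2:\ g\in V_K,\ \|g\|=1\big\}.$$

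**THEOREM 3** For integers $p,k\ge1$ there is a constant $C$, depending only on $p$ and $k$, such that for every density $f_o$ on $\mathbb R^p$ and all $K,n\ge1$,

$$Eh^2(f_o,\hat f_K)\le C\Big\{\beta_K(f_o)+\epsilon_o+\frac dn\Big\}.$$

**Proof** Since $|g|_{k+1}\le\sqrt2|g|_k$, we may assume that $k$ is even and exceeds $p/2$. Since $\beta_K\ge K^{-k}$ and $h^2\le2$, we may also assume that $K\ge K_0$ and $\epsilon_o\le1/2$. Let $g_*$ attain $\beta_K$, and put

$$f_*=g_*^2,\qquad\varepsilon=h^2(f_o,f_*),\qquad r=\hat f_K/f_*,\qquad H=h(\hat f_K,f_*).$$

Take the $v_j$ from Lemma 2. For $\vartheta=(w_1,w_2,w_3,c_1,\dots,c_J)$ in the Euclidean space $V_K^3\times\mathbb R^J$, let

$$\Gamma_\vartheta=(w_1,w_2,w_3,c_1v_1,\dots,c_Jv_J),\qquad y_\vartheta=|\Gamma_\vartheta|^2/f_*.$$

This space has dimension $d'=3d+J\le Cd$, and $\|\Gamma_\vartheta\|\le|\vartheta|$. By (5), $E\min(1,y_\vartheta)\le2|\vartheta|^2+2\varepsilon$. Apply Lemma 4 to the balls $|\vartheta|^2\le\delta$, using $e^u\le1+2u$ on $[0,1]$, and then apply (4). With probability at least $1-e^{-t}$,

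$$\sum_i\min\{1,y_\vartheta(x_i)\}\le C_0(n|\vartheta|^2+n\varepsilon+d'+t)\quad\text{for all }\vartheta,\tag{12}$$

where $C_0$ is absolute.

Write $\hat f_K=\hat g^2+\epsilon_oe_0^2$. Then $\||\hat g|-|g_*|\|\le H+\sqrt{\epsilon_o}$. Apply Lemma 2 to $\hat g$ and $g_*$, set $w_3=\sqrt{\epsilon_o}\,e_0$, and multiply the resulting vector by $\sqrt\tau$, where $\tau\le e^{-2}$ is a constant to be chosen. We obtain a data dependent $\vartheta$ such that, with $y=y_\vartheta$,

$$r\le2+y/\tau,\qquad|\vartheta|^2\le C_1\tau\big(H^2+\epsilon_o+|g_*|_k^2\big).\tag{13}$$

The constant $C_1$ does not depend on $\tau$.

Let $W\in V_K$ be the inner product of $\Gamma_\vartheta$ with an independent standard normal vector. The density

$$(1-\epsilon_o)\frac{(g_*+W)^2}{\|g_*+W\|^2}+\epsilon_o\phi$$

lies in $\mathcal F_K$, so its likelihood does not exceed that of $\hat f_K$. Drop its second term and average the log likelihood over $W$. Since $E_W\log\|g_*+W\|^2\le|\vartheta|^2$ and $\log(1-\epsilon_o)\ge-2\epsilon_o$,

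$$0\le\sum_i\Big\{\log r(x_i)-E_Z\log\big(1+\sqrt{y(x_i)}\,Z\big)^2\Big\}+n|\vartheta|^2+2n\epsilon_o.$$

Put $B=3/\tau$. We bound each summand by Lemma 3 and (13). If $y\le1$, then $r\le B$ and the summand is at most $\log r+4y$. If $y>1$, it is at most $2+\min\{\log r,\log(r/y)\}$, and $r/y\le B$. In either case it is at most $\psi_B(r)+4\min(1,y)$.

Lemma 6(b) and (12) now give, with probability at least $1-2e^{-t}$,

$$nH^2/4\le(4C_0+1)\,n|\vartheta|^2+2n\epsilon_o+C_\tau(n\varepsilon+d+t).$$

Choose $\tau$ so that $(4C_0+1)C_1\tau\le1/8$. By (13), the term in $H^2$ on the right can be absorbed on the left. This leaves

$$H^2\le C\{\beta_K+\epsilon_o+(d+t)/n\}.$$

Integrate over $t$ and use the triangle inequality. □

**THEOREM 4** Let $s,m,L>0$, and put

$$\gamma=\frac p{2s}+\frac pm,\qquad\delta=n^{-1/(2+2\gamma)}.$$

Suppose that $\epsilon_o\le1/n$, and that $K$ and $\sigma$ are within a factor of two of $\delta^{-2\gamma/p}$ and $\delta^{1/(2s)-1/m}$ respectively. Then every density $f_o$ on $\mathbb R^p$ satisfies

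$$Eh^2(f_o,\hat f_{K,0,\sigma})\le C\Big\{n^{-1/(1+\gamma)}+\inf_{f\in\mathcal S(s,m,L)}h^2(f_o,f)\Big\},\tag{14}$$

where $C$ depends only on $p,s,m,L$. Conversely, if $L\ge L_0(p,s,m)$ and $n$ is large, every estimator has maximum risk at least $cn^{-1/(1+\gamma)}$ over $\mathcal S(s,m,L)$.

**Proof** We may assume that $n$ is large. Put $R=\delta^{-2/m}$ and $\Omega=\delta^{-1/s}$. Up to constant factors, $K=R\Omega$ and $R/\sigma=\sigma\Omega=\sqrt K$. Also $(R\Omega)^p=n\delta^2$, so $d/n\le C\delta^2$. Fix an integer $k\ge\max(s,m/2)$. Then $\delta K^{k/2}\ge c$.

Let $G^2\in\mathcal S(s,m,L)$. Choose a smooth kernel $\rho$ supported in the unit ball, with integral one and vanishing moments of orders $1$ through $k$. Put $\rho_\Omega(x)=\Omega^p\rho(\Omega x)$ and

$$G_1=(G1_{|x|\le R})*\rho_\Omega.$$

The moment bound gives $\|G1_{|x|>R}\|\le C\delta$. Plancherel's theorem gives $\|G-G*\rho_\Omega\|\le C\delta$ and $\|\nabla^k(G*\rho_\Omega)\|\le C\delta\Omega^k$. By Young's inequality,

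$$\|G-G_1\|\le C\delta,\qquad\|\nabla^kG_1\|\le C\delta\Omega^k,\qquad\||x|^kG_1\|\le CR^{k-m/2}=C\delta R^k.$$

Change units so that $\sigma=1$. By Lemma 1(c), the Hermite coefficients of $G_1$ satisfy $\sum(1+|i|)^k\theta_i^2\le C\delta^2K^k$. Its projection on $V_K$ therefore has roughness at most $C\delta$ and lies within $C\delta$ of $G$. After normalizing this projection, we obtain

$$\beta_K(f_o)\le C\delta^2+2h^2(f_o,G^2).$$

Theorem 3 gives (14).

The lower bound is a standard hypercube argument. Place $N=\lfloor cn\delta^2\rfloor$ pairs of disjoint cubes of side $1/\Omega$ in $\{1<|x|<R\}$. In each cube put a rescaled copy, of norm one, of a fixed smooth nonnegative bump. Let $G_0$ be a fixed bump of norm one in the unit ball. Select one cube from each pair, and let $G$ be $(1-N/n)^{1/2}G_0$ plus $n^{-1/2}$ times the sum of the selected bumps.

The second part has squared norm at most $\delta^2$, and its $k$th derivatives have squared norm at most $C\delta^2\Omega^{2k}$. By Hölder's inequality, its contribution to the integrals that define $\mathcal S$ is at most $C\delta^2(R^m+\Omega^{2s})=2C$. So all $2^N$ densities $G^2$ lie in $\mathcal S(s,m,L_0)$.

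The squared Hellinger distance between two of them is $2/n$ times the number of pairs in which they differ. Neighbors have $n$-sample affinity $(1-1/n)^n\ge1/4$. Assouad's lemma (van der Vaart, 1998, Chapter 24) gives a maximum risk of at least $cN/n$. □

When $m=2s$ no rescaling is needed. In particular, for $p=1$ and $s=k$, the choice $K\asymp n^{1/(k+1)}$ gives the rate $n^{-k/(k+1)}$, and no estimator improves on it over the class. Inequality (14) also shows that contaminating a smooth density by a fraction $\varepsilon$ of any other density adds only $O(\varepsilon)$ to the bound.

## 6 Cross-Validation

The choices in Theorem 4 depend on $s$ and $m$. CG select $K$ by a hold-out estimate of integrated squared error. For Hellinger loss we use pairwise comparisons on the hold-out sample instead, following the principle of Birgé (2006) and the criterion of Baraud, Birgé, and Sart (2017).

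From the first $\lceil n/2\rceil$ observations, compute $\hat f_{K,0,\sigma}$ for $1\le K\le n$ and for all $\sigma\in[1/n,n]$ that are integer powers of two. Call these estimates $f_1,\dots,f_N$. With $B=e^2$, define

$$\mathrm{CV}(j,j')=\sum_{i>\lceil n/2\rceil}\psi_B\big(f_j(x_i)/f_{j'}(x_i)\big).$$

Let $\hat\jmath$ minimize $\max_j\mathrm{CV}(j,j')$ over $j'$.

**THEOREM 5** Let $n\ge2$ and $\epsilon_o\le1/n$. The estimator $f_{\hat\jmath}$ satisfies (14) for every density $f_o$ and every $s,m,L>0$, with $C$ depending only on $p,s,m,L$.

**Proof** Condition on the first part of the sample, and put $n_1=\lfloor n/2\rfloor$. Let $j_*$ minimize $h^2(f_o,f_j)$, and call the minimum $\varepsilon$. All candidates are positive almost everywhere. By Lemma 6(a), Bernstein's inequality and a union bound, with probability at least $1-e^{-t}$,

$$\mathrm{CV}(j,j_*)\le-n_1h^2(f_j,f_{j_*})/4+D\quad\text{for all }j,$$

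where $D=C(n_1\varepsilon+\log N+t)$.

The definition of $\hat\jmath$ then gives $\mathrm{CV}(j_*,\hat\jmath)\le D$. Because CV is antisymmetric, $\mathrm{CV}(\hat\jmath,j_*)\ge-D$. Hence $n_1h^2(f_{\hat\jmath},f_{j_*})\le8D$, and integration gives

$$Eh^2(f_o,f_{\hat\jmath})\le C\min_jEh^2(f_o,f_j)+C(\log n)/n.$$

The grid contains a pair $(K,\sigma)$ to which Theorem 4 applies at sample size $\lceil n/2\rceil$. Finally, $(\log n)/n\le Cn^{-1/(1+\gamma)}$. □

## 7 Extensions

In applications, location and scale are usually fitted together with the coefficients, and $K$ is chosen by an information criterion or by inspection of a plot. The next result covers all such procedures on the line. Let

$$\alpha_{K,\mu,\sigma}=\min\{h^2(f_o,f):f\in\mathcal F_{K,\mu,\sigma}\}.$$

**THEOREM 6** Let $p=1$ and $n\ge2$, and let $f_o$ be any density. Outside an event of probability at most $n^{-2}$, the inequalities

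$$\alpha_{K,\mu,\sigma}\le h^2(f_o,\hat f_{K,\mu,\sigma})\le C\Big\{\alpha_{K,\mu,\sigma}\log\frac8{\alpha_{K,\mu,\sigma}}+\frac{K+\log^2n}n\Big\}$$

hold simultaneously for all $K\ge0$, $\mu\in\mathbb R$ and $\sigma>0$. The constant $C$ is absolute.

**Proof** Only the upper bound needs proof, and only for $K<n$ and those $\lambda=(\mu,\sigma)$ with $\alpha_{K,\lambda}\le1/16$. Fix $K$, and call such $\lambda$ relevant.

By Lemma 1(b), a member of $\mathcal F_{K,\lambda}$ is bounded by $n/\sigma$ and has second moment about $\mu$ at most $4n\sigma^2$. It therefore puts mass at least $8/9$ on the interval $\mu\pm6\sigma\sqrt n$.

The best approximations at two relevant points $\lambda$ and $\lambda'$ are within $1/2$ in Hellinger distance, and hence in total variation. So each puts mass at least $7/18$ on the interval of the other. The two intervals must meet, and $\sigma'/\sigma\le Cn^{3/2}$. After a nonrandom affine change of units, all relevant points lie in a rectangle

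$$|\mu|\le n^C,\qquad n^{-C}\le\sigma\le n^C.$$

Let $\phi_\lambda$ be the normal density with parameter $\lambda$. Index $\mathcal F_{K,\lambda}$ by nonzero polynomials $P$ of degree at most $K$:

$$f_{P,\lambda}=\Big\{(1-\epsilon_o)\frac{P^2}{I_\lambda(P)}+\epsilon_o\Big\}\phi_\lambda,\qquad I_\lambda(P)=\int P^2\phi_\lambda.$$

The second moment bound shows that $|\nabla_\lambda\log I_\lambda(P)|$ and $\int|\nabla_\lambda f_{P,\lambda}|$ are at most $Cn/\sigma$, uniformly in $P$. The rectangle therefore has a grid of at most $n^{C'}$ points with the following property. For each $\lambda$ in the rectangle, some grid point $\lambda'$ satisfies

$$|\log I_\lambda(P)-\log I_{\lambda'}(P)|\le1/n,\qquad h^2(f_{P,\lambda},f_{P,\lambda'})\le1/n\quad\text{for all }P.$$

The factor $\phi_\lambda$ plays no part in the maximization over $P$. Thus a maximizer at $\lambda$ has log likelihood within $2$ of the maximum at $\lambda'$, wherever the observations lie. Also $\alpha_{K,\lambda'}\le2\alpha_{K,\lambda}+2/n$.

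Apply the second part of Theorem 1 at every grid point and every $K<n$, with $\Delta=2$ and $t$ a large multiple of $\log n$. A union bound and the triangle inequality finish the proof. □

The approximation error in Theorem 6 is evaluated at the fitted location and scale. It cannot in general be replaced by its minimum over them. For $K=0$, the joint fit is the normal density with the sample mean and variance, and one remote observation can spoil it.

## 8 Conclusion

For iid data, global maximum likelihood over a squared linear model is stable under arbitrary Hellinger misspecification. The worst case price of an approximation error $\alpha$ has exact order $\alpha\log(1/\alpha)$. For Hermite series the logarithm is absent near smooth densities. With a lower bound of weight at most $1/n$ and a cross-validated truncation point and scale, the SNP estimator attains the minimax rate in every dimension, assuming only Sobolev smoothness of the root density and a moment of some positive order.

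These results concern the density estimate itself. They do not cover local maxima of the likelihood, conditional densities of time series, or the efficiency of an EMM estimator built on the fitted scores.
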